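# The Feedback Cost of Teaching a Robot Temporal Missions: Tight Bounds in Fixed Environments

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A robot must identify a linear temporal logic (LTL) mission of length $d$ from a trainer who approves exactly the actions that maximize the probability of satisfying the task being taught. Wang et al. (HRI 2020) state that a curriculum built from their templates makes this possible in polynomial time. Their argument depends on the length of the trajectories that distinguish tasks, which they do not bound.

We determine the number of feedback signals needed, in the worst case over missions and template curricula. It is $2^{2^{\Theta(d/\log d)}}$ in a known deterministic grid world with four objects. It becomes $2^{2^{2^{\Theta(d/\log d)}}}$ when the approach to one object can slip. The upper bounds hold in every fixed finite deterministic and stochastic environment, respectively. In a slightly larger environment, the triply exponential bound also holds for a discounted objective.

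The upper bounds rest on a new fact about LTL. Over a fixed set of propositions, a formula of length $d$ has at most $2^{2^{O(d/\log d)}}$ residual languages. This improves the standard bound $2^{2^{O(d)}}$ and is optimal up to the constant in the top exponent.

## CCS CONCEPTS

• **Theory of computation → Modal and temporal logics**; Query learning; • **Computing methodologies → Learning from critiques**.

## KEYWORDS

evaluative feedback; curriculum learning; linear temporal logic; lower bounds; state complexity

## 1 INTRODUCTION

Approving or disapproving a robot's moves is an easy way for a person to convey a task. It is also indirect. Two household rules may call for the same moves until some unusual situation arises, and a robot that is to tell them apart must bring that situation about. This paper asks how long that can take.

Wang et al. [12] proposed teaching an LTL mission through a series of lessons, each obtained from earlier ones by a template. Their Theorem 1 bounds the cost of a lesson by a polynomial in several parameters, including the length of a trajectory that distinguishes the candidate tasks. Their Theorem 3 states a bound polynomial in the size of the mission, for a trainer who follows the templates and seldom errs. The trajectory length no longer appears in that statement. We show that it cannot be dropped, whatever learning algorithm is used, and we find what replaces the polynomial.

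Other work on conveying temporal formulas uses labels on whole traces. Xu et al. [13] teach parametric formulas to learners with preferences, ten Cate et al. [11] determine which fragments are characterized by finitely many examples, and Roy and Huang [10] learn by querying distinguishing traces. Yang et al. [14] prove lower bounds for learning a known LTL objective in an unknown environment. In our setting the environment is known, the objective is hidden, and the trainer judges single actions.

Doubly exponential behavior is familiar in LTL. It appears in automata for bad prefixes [6] and in the proof that liveness is EXPSPACE-complete [2]. The exact rate matters here because a fixed environment has a fixed set of propositions. Kupferman and Rosenberg [5], improving on Kupferman and Vardi [7], proved a lower bound of $2^{2^{\Omega(d/\log d)}}$ for deterministic automata over a fixed alphabet. Their stronger bound $2^{2^{\Omega(d)}}$ uses a growing alphabet. The best upper bound we know of, even for counting residual languages, is $2^{2^{O(d)}}$ [1, 3]. Our main technical result closes this gap for residuals by lowering the upper bound.

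## 2 PROBLEM DEFINITION

The environment is a known finite Markov decision process with state set $S$. States are labeled by subsets of a finite set $AP$ of propositions. The environment is fixed, so asymptotic constants may depend on it.

Training consists of *lessons*, each with its own task. The last task is the *mission*. The agent knows the number of lessons and decides when to move to the next. A lesson consists of *episodes*, and the agent may start a new episode at any time in any state. A *history* $h$ is the sequence of states in the current episode.

Let $Q_\Phi(h,a)$ be the largest probability that the infinite episode satisfies $\Phi$, given that it begins with $h$ and the next action is $a$. Following [12, Section 2], the correct feedback is
$$f_\Phi(h,a)=\begin{cases}1&\text{if } Q_\Phi(h,a)=\max_b Q_\Phi(h,b),\\ 0&\text{otherwise.}\end{cases}$$
Every action receives one signal, and an *error* is a flipped signal. We write $V_\Phi(h)=\max_a Q_\Phi(h,a)$.

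Tasks $\Phi$ and $\Psi$ are *distinguishable* if $f_\Phi\ne f_\Psi$. As in [12], the agent may return two formulas. It *succeeds* if one of them is indistinguishable from the mission. The *feedback cost* is the smallest budget of signals with which some agent succeeds with probability at least $1/2$. The guarantee must hold for every mission of length at most $d$, every template curriculum for it (Section 3), and every trainer who makes at most $e$ errors.

This definition sets the scope of the results in three ways.

1. We count all signals, not only the negative ones.
2. The agent must handle every template curriculum, as in [12, Theorem 3]. We do not bound the cost when trainer and agent agree on a special curriculum in advance.
3. The experiments in [12] give each temporal operator its own random expiration [8]. That is a different semantics, and we make no claim about it. Section 5.3 treats discounting by a single clock.

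## 3 REPRESENTING TASKS

Tasks are built from propositions using $\neg,\wedge,\vee,\Diamond,\Box$ and $\mathcal U$. The *length* of a formula is the number of nodes in its syntax tree. Our upper bounds also allow the next operator $\bigcirc$, and our lower bounds do not use it.

A formula is *temporal* if every root-to-leaf path contains a temporal operator. A *template curriculum* is a sequence of temporal formulas, each obtained from propositions and earlier members by a template of [12, Figure 1]. We need only the following templates.

- Templates 1–2 form $\Diamond X$ and $\Box X$ from $X$.
- Templates 4–7 apply a Boolean connective beneath $\Diamond$ or beneath $\Box$. For example, they form $\Diamond(x\wedge y)$ from $\Diamond x$ and $\Diamond y$.
- Template 8 forms $x\,\mathcal U\,y$ from $\Box x$ and $\Diamond y$.
- Templates 9–11 apply $\neg$, $\wedge$ and $\vee$ to temporal formulas.

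The *residual* of $\Phi$ after a finite word $u$ is $\{w:uw\models\Phi\}$. It describes what remains to be done. The correct feedback depends on a history only through its last state and the residual after its sequence of labels.

**Theorem 1.** *Over a fixed finite set of propositions, an LTL formula of length at most $d$ has at most $2^{2^{O(d/\log d)}}$ residuals. The same holds under finite-trace semantics, where it bounds the size of the minimal deterministic finite automaton.*

The proof studies how a continuation can affect truth values inside $u$. For a subformula $\psi$, an interval $I$ of positions of $u$, and a continuation $w$, the *pattern* of $\psi$ on $I$ is the sequence of its truth values at those positions of $uw$.

**Lemma 2.** *Fix a finite set of propositions. For every formula of length at most $d$ and every nonempty finite word $u$, the positions of $u$ can be partitioned into $2^{O(d^{2/3})}$ intervals such that, as $w$ varies, each subformula has at most $2^{O(d/\log d)}$ patterns on each interval.*

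The idea is as follows. There are few very short formulas, so we can condition on all their truth values, a device in the spirit of Lupanov [9]. The rest of the syntax tree branches only $O(d/\log d)$ times, and each branching costs a factor of two in the number of patterns.

The difficulty is that a temporal operator at a nonbranching node could also cost a factor of two, and there can be $\Omega(d)$ such nodes. Cutting each interval at one suitable position reduces this cost to one extra pattern. The cuts do not multiply the number of intervals by $2^{\Omega(d)}$, because they come in few types and cuts of one type cannot keep splitting the same piece. This count resembles the fixed-alphabet bounds for Simon's congruence [4].

## 4 TRAINING ALGORITHM

Algorithm 1 skips to the last lesson and eliminates candidates in pairs. It absorbs errors by repetition, as in [12].

**Algorithm 1** Pairwise elimination

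```
Input: environment, length bound d, error bound e
H ← one formula from each indistinguishability class
    of formulas of length at most d
while H contains two formulas Φ, Ψ do
    find a shortest history h and an action a with f_Φ(h,a) ≠ f_Ψ(h,a)
    attempt h, restarting on any deviation, until action a
        has been taken after h a total of 2e+1 times
    discard whichever of Φ, Ψ disagrees with the majority signal
end while
return H
```

**Theorem 3.** *In any fixed finite environment, Algorithm 1 succeeds on every mission of length at most $d$ if the trainer makes at most $e$ errors. In a deterministic environment it uses at most $(e+1)\,2^{2^{O(d/\log d)}}$ signals. In general it uses at most $(e+1)\,2^{2^{2^{O(d/\log d)}}}$ signals in expectation. These bounds hold for any feedback rule that depends only on the current state, the residual and the action.*

By Markov's inequality, twice the expectation bounds the feedback cost. Although Algorithm 1 ignores the curriculum, the next section shows that only the constants in its top exponents can be improved.

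## 5 CONSTRUCTIONS AND RESULTS

### 5.1 Missions in a grid world

Let $G$ be a deterministic grid with the actions up, down, left, right and stay. As in [12], four distinct cells hold a table, a fridge, a charger and a chair. We assume that the empty cells are connected and that each object has an empty neighbor. A $5\times5$ grid with the objects in its corners is an example.

For fixed $0<\varepsilon<1$, the grid $G_\varepsilon$ differs from $G$ in one respect. A move onto the charger from another cell ends on the chair with probability $\varepsilon$.

Write $\mathsf p,\mathsf q,\mathsf c$ for the table, fridge and charger, and $\mathsf z$ for "no object". Fix $n\ge1$. For $0\le i\le 2n$, the *codeword* $y_i$ is $\mathsf{ppq}$ followed by the $\lceil\log_2(2n+1)\rceil$ binary digits of $i$, with $\mathsf{pq}$ for 0 and $\mathsf{qq}$ for 1. In a concatenation of codewords, $\mathsf{pp}$ occurs only where a codeword starts. Since all codewords have equal length, none occurs by accident. The agent *writes* $i$ by visiting the table and fridge in the order $y_i$, passing through empty cells between visits.

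For a letter $y\in\{\mathsf p,\mathsf q\}$ and a nonempty word $t$, define
$$P[y]=y,\qquad P[yt]=y\wedge\big(y\,\mathcal U\,(\mathsf z\wedge(\mathsf z\,\mathcal U\,P[t]))\big).$$
Then $P_i=P[y_i]$ has length $O(\log(n+1))$ and holds where a writing of $i$ begins.

A *block* of a trace starts at the first position of a maximal run of $\mathsf c$. It lasts until the next block starts, or forever if there is none. A block *shows* $i$ if $P_i$ holds somewhere in it, which depends only on the block's own letters. It is *final* if it shows 0. Its *value* is the sum of $2^{i-1}$ over the indices $1\le i\le n$ that it shows.

Figure 1 defines the tasks. The formulas $X_1,\dots,X_n$ give the binary digits of a number $x$, which depends only on the agent's behavior in the limit. The formula Ruler checks one condition on the block values, selected by $x$. The agent can therefore still falsify Ruler unless its history meets the conditions for all $2^n$ values of $x$. Together, these conditions force the doubling structure of the classical ruler sequence. Comparing every block with one late choice follows [6, 7], and naming bit positions in binary follows [5].

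$$\begin{aligned}
B_i&=\mathsf c\,\mathcal U\,(\neg\mathsf c\wedge(\neg\mathsf c\,\mathcal U\,P_i)),\qquad X_i=\Box\Diamond P_i,\qquad E=\mathsf c\wedge B_0,\\
C_1&=B_1\wedge\neg X_1,\qquad C_i=(B_i\wedge\neg X_i)\vee((B_i\leftrightarrow X_i)\wedge C_{i-1}),\\
\mathrm{Same}&=\mathsf c\wedge\neg B_0\wedge\textstyle\bigwedge_{i=1}^n(B_i\leftrightarrow X_i),\\
\mathrm{Above}&=\mathsf c\wedge\neg B_0\wedge C_n,\\
\mathrm{Step}&=\neg\mathrm{Above}\vee\big(\mathsf c\,\mathcal U\,(\neg\mathsf c\wedge((\neg\mathrm{Above}\wedge\neg E)\,\mathcal U\,\mathrm{Same}))\big),\\
\mathrm{Ruler}&=(\neg E\,\mathcal U\,\mathrm{Same})\wedge(\mathrm{Step}\,\mathcal U\,E),\\
\mathrm{Reveal}&=\neg E\,\mathcal U\,\big(E\wedge\textstyle\bigwedge_{i=n+1}^{2n}(B_i\leftrightarrow X_i)\big),\\
\Phi_\emptyset&=\Box\neg\mathit{chair}\wedge(\neg\mathrm{Ruler}\vee\mathrm{Reveal}),\\
\Phi_{\sigma1}&=\Phi_\sigma\wedge X_{n+|\sigma|+1},\qquad \Phi_{\sigma0}=\Phi_\sigma\wedge\neg X_{n+|\sigma|+1}.
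\end{aligned}$$

**Figure 1: The tasks $\Phi_\sigma$, indexed by bit strings of length at most $n$. Here $\alpha\leftrightarrow\beta$ abbreviates $(\alpha\wedge\beta)\vee(\neg\alpha\wedge\neg\beta)$.**

The missions are the $\Phi_\sigma$ with $|\sigma|=n$. No trace satisfies two of them. They have length $O(n\log n)$, so for large $d$ we can choose $n=\Theta(d/\log d)$ with all lengths at most $d$. Put
$$m=2^{2^n-1}.$$
Call a history *deep* if it avoids the chair and at least $m$ blocks have started in it.

**Lemma 4.** *In both $G$ and $G_\varepsilon$, every $\Phi_\sigma$ with $|\sigma|\le n$ gives the same feedback as $\Box\neg\mathit{chair}$ at every history that is not deep. Nevertheless, the $2^n$ missions are pairwise distinguishable.*

### 5.2 Lower bounds

**Theorem 5.** *The missions of Figure 1 have template curricula of $O(d)$ lessons that differ only in their last $n$ lessons. Choose a mission uniformly at random. Consider any randomized agent that knows the family, is given the formulas of the common lessons, and receives at most $T$ signals.*

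*(a) In $G$, if $T<(\lfloor e/2\rfloor+1)m$, some trainer making at most $e$ errors holds the probability of success to at most $2^{1-n}$.*

*(b) In $G_\varepsilon$, with an error-free trainer, the probability of success is at most $2^{1-n}+T(1-\varepsilon)^{m-1}$.*

Theorems 3 and 5 give the following feedback costs.

| Environment | Trainer errors | Feedback cost |
|---|---|---|
| $G$ | at most $e$ | $(e+1)\,2^{2^{\Theta(d/\log d)}}$ |
| $G_\varepsilon$ | none | $2^{2^{2^{\Theta(d/\log d)}}}$ |

Theorem 1 is therefore optimal with four propositions, since a smaller top exponent would carry over to Theorem 3.

For the learner of [12], Lemma 4 has a consequence under every curriculum. The formula $\Box\neg\mathit{chair}$ is Task 1A of that paper. It belongs to the initial hypothesis set and hence to all later ones. Until a deep history occurs, it receives exactly the same strikes as the mission, so the mission cannot be the only hypothesis with fewest strikes.

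### 5.3 Discounting

The missions above let the agent postpone its choice of $x$ forever. The triply exponential bound does not depend on this, because the environment can make the choice.

Extend $G_\varepsilon$ to $G_\varepsilon^+$ with two actions. From any grid cell, TEST leads to a new state labeled $\mathit{test}$, and QUIT leads to a new unlabeled state. Add three *conveyor* states, labeled $\mathsf p$, $\mathsf q$ and nothing, and an absorbing goal. From each new state other than the goal, every action leads to one of these last four states, chosen uniformly.

Fix $0<\gamma<1$. The *discounted objective* pays $\gamma^t$ if the goal is reached after $t$ further steps and the episode satisfies the task. Otherwise it pays 0. The trainer approves the actions that maximize the expected payment. This rule is covered by Theorem 3.

**Theorem 6.** *For the discounted objective in $G_\varepsilon^+$, with any fixed $0<\gamma<1$ and an error-free trainer, the feedback cost is $2^{2^{2^{\Theta(d/\log d)}}}$.*

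## 6 CONCLUSION AND FUTURE WORK

A template curriculum keeps the number of hypotheses small, but it need not make the experiments that separate them short. In the worst case those experiments take doubly exponential time in a deterministic grid and triply exponential time in a slippery one. Fixing the set of propositions saves a logarithmic factor in the top exponent, and no more.

Two questions remain. One is which natural restrictions on missions or curricula guarantee short experiments. The other is whether the bound of Theorem 1 extends to deterministic automata on infinite words, which can need more states than their languages have residuals.

## A APPENDIX

In A.1 and A.2, we rewrite $\Diamond\psi$ as $\mathit{true}\,\mathcal U\,\psi$ and $\Box\psi$ as $\neg(\mathit{true}\,\mathcal U\,\neg\psi)$. This changes the length by a constant factor. We also assume that $d$ is large. The only temporal facts used are the following recurrences, valid at each position $j$ of $u$:
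$$(\alpha\,\mathcal U\,\beta)(j)=\beta(j)\vee\big(\alpha(j)\wedge(\alpha\,\mathcal U\,\beta)(j+1)\big),\qquad(\bigcirc\alpha)(j)=\alpha(j+1).$$
They show that the pattern of a node on an interval is determined by its children's patterns there and one *carry bit*. The carry is the value just after the interval of the node itself, for $\mathcal U$, or of its child, for $\bigcirc$.

### A.1 Proof of Theorem 1

*Proof.* For a nonempty word $u$, take the partition of Lemma 2. Suppose that it has $J$ intervals, with at most $W$ patterns per node on each. Number the patterns of each node on each interval. For every node and interval, record:

- a table that gives the node's pattern number from its children's pattern numbers and the carry bit, with arbitrary entries for combinations that never occur;
- the first bit of each pattern.

A leaf has just one pattern. The whole record has $O(JdW^2\log(2W))=2^{O(d/\log d)}$ bits.

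The record and the truth values of the subformulas on $w$ determine whether $uw\models\Phi$. Process the intervals from last to first, and within each interval process children before parents. The carries for the last interval come from $w$. Those for any other interval are first bits of patterns already computed. The answer is the first bit of the root's pattern on the first interval.

Words with equal records therefore have equal residuals, and there are $2^{2^{O(d/\log d)}}$ records. The empty word adds at most one residual.

For finite traces, apply this argument and A.2 to nonempty finite continuations, for which the same recurrences hold. Record one more bit stating whether $u$ itself satisfies $\Phi$. The Myhill–Nerode theorem gives the automaton. □

### A.2 Proof of Lemma 2

*Proof.* Let
$$\ell=\left\lfloor\frac{\log d}{3\log(|AP|+7)}\right\rfloor.$$
Writing formulas in padded prefix notation shows that the number $k$ of formulas of length at most $\ell$ satisfies $k\le(|AP|+7)^\ell\le d^{1/3}$. Let $|v|$ be the length of the subformula at node $v$. Call $v$ *small* if $|v|\le\ell$, *medium* if $\ell<|v|\le d^{1/3}$, and *large* otherwise.

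Divide the continuations into at most $2^k$ classes, according to which formulas of length at most $\ell$ they satisfy. Fix one class until Step 5. Let $N(v,I)$ be the number of patterns of $v$ on $I$ over this class. By the recurrences, $N(v,I)=1$ for small $v$.

We use two facts about intervals. Passing to a subinterval cannot increase $N$. The common refinement of several interval partitions has at most the sum of their numbers of intervals.

**Step 1: Local bounds.** Call a nonsmall node a *seed*, a *link* or a *fork* if it has zero, one or two nonsmall children, respectively. Let $\lambda(v)$ count the seeds and forks in the subtree of $v$. Seeds have disjoint subtrees of size greater than $\ell$, and there are no more forks than seeds. Hence $1\le\lambda(v)\le2d/\ell$ for nonsmall $v$.

Since the carry is one bit, a seed has $N(v,I)\le2$, and a fork with children $v_1,v_2$ has
$$N(v,I)\le2N(v_1,I)N(v_2,I).\tag{1}$$

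Now let $v$ be a link with nonsmall child $v'$. We split any interval $I$ into a prefix $I^-$ and a suffix $I^+$, either possibly empty, such that
$$N(v,I^-)\le N(v',I),\qquad N(v,I^+)\le N(v',I)+1,\tag{2}$$
and every pattern of $v$ on $I^+$ is monotone.

*Case 1: $v$ is Boolean.* Take $I^+$ empty.

*Case 2: $v=\alpha\,\mathcal U\,v'$ with $\alpha$ small.* Let $I^+$ be the longest suffix on which $\alpha$ is true. At the last position of $I^-$, $\alpha$ is false, so $v$ equals $v'$ there. The pattern of $v'$ therefore determines that of $v$ on $I^-$. On $I^+$ we have $v(j)=v'(j)\vee v(j+1)$, which is monotone. Carry 1 gives the all-true pattern, and carry 0 gives a pattern determined by $v'$.

*Case 3: $v=v'\,\mathcal U\,\beta$ with $\beta$ small.* Let $I^+$ be the longest suffix on which $\beta$ is false. At the last position of $I^-$, $v$ is true, so again $v'$ determines the pattern on $I^-$. On $I^+$ we have $v(j)=v'(j)\wedge v(j+1)$, which is monotone. Carry 0 gives the all-false pattern, and carry 1 gives a pattern determined by $v'$.

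*Case 4: $v=\bigcirc v'$.* Let $I^+$ be the last position of $I$. It has at most two patterns, and the pattern of $v'$ on $I$ determines that of $v$ on $I^-$.

The *type* of a temporal link consists of its case and its small child's formula, if it has one. There are at most $2k+1$ types, and the split of $I$ depends only on the type. The definitions also give the following property.

> (∗) If $I'$ is a nonempty subinterval of $I^+$, then splitting $I'$ by the same type gives $(I')^+=I'$.

**Step 2: Medium nodes.** We claim that each medium node $v$ has a partition of the positions into at most $2^{|v|^2}$ intervals, with $N(v,I)\le2^{\lambda(v)}$ on each. We argue by induction on $|v|$.

For a seed, use one interval. For a fork, take the common refinement of the children's partitions and apply (1).

For a link, split each interval $I$ of the partition for $v'$ into $I^-$ and $I^+$. Then cut $I^+$ wherever one of its patterns changes value. Each pattern changes at most once, so $I$ yields at most $N(v',I)+3\le2^{|v'|}+3$ pieces. On $I^-$, the claimed bound follows from (2). On the other pieces all patterns are constant, so there are at most $2\le2^{\lambda(v)}$ of them. The total number of intervals is at most $2^{|v'|^2}(2^{|v'|}+3)\le2^{|v|^2}$. This proves the claim.

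Let $\mathcal P_0$ be the common refinement over all medium nodes, or a single interval if there are none. It has at most $d\,2^{d^{2/3}}$ intervals.

**Step 3: Large nodes.** Start from $\mathcal P_0$ and process the large nodes, children first. At each temporal link, replace every current interval $I$ by $I^-$ and $I^+$, discarding empty pieces. Make no cuts at other nodes.

Let $\nu(v)$ count the nodes in the subtree of $v$ that are large and have no large child. Their subtrees are disjoint, so $\nu(v)\le d^{2/3}$. We claim that, once a nonsmall node $v$ has been processed,
$$N(v,I)\le2^{\lambda(v)}|v|^{\nu(v)}\tag{3}$$
on every current and later interval.

For medium nodes this is Step 2, and for seeds it is immediate. For a large fork it follows from (1), because $\lambda(v)=\lambda(v_1)+\lambda(v_2)+1$ and $\nu(v)\ge\nu(v_1)+\nu(v_2)$. For a large link, (2) gives
$$N(v,I)\le2^{\lambda(v')}|v'|^{\nu(v')}+1\le2^{\lambda(v)}|v|^{\nu(v)},$$
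because $\lambda(v)=\lambda(v')$, $|v|>|v'|$ and $\nu(v)\ge\max(1,\nu(v'))$.

**Step 4: Counting intervals.** Each resulting interval descends from an interval of $\mathcal P_0$ by a sequence of signs, one for each large temporal link. By (∗), the signs belonging to one type consist of some minuses followed by some pluses. The entire sequence is therefore determined by the number of minuses of each type. Each interval of $\mathcal P_0$ thus yields at most $(d+1)^{2k+1}$ intervals.

**Step 5: Combining classes.** Take the common refinement over all classes of continuations. Its number of intervals is at most
$$2^k\,d\,2^{d^{2/3}}(d+1)^{2k+1}=2^{O(d^{2/3})}.$$
By (3), the number of patterns of any node on any of these intervals, over all continuations, is at most
$$2^k\,2^{2d/\ell}\,d^{\,d^{2/3}}=2^{O(d/\log d)}.\qquad\square$$

### A.3 Proof of Theorem 3

*Proof.* Let $R$ be the bound of Theorem 1, and let $h$ be a shortest history at which the feedback for $\Phi$ and $\Psi$ differs. Associate with each nonempty prefix of $h$ its last state and its two residuals. This is a standard product construction, also used in [10].

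If two prefixes had the same triple, deleting the segment between them would give a shorter feasible history with the same final triple. The feedback would still differ there. Hence $h$ has at most $L=|S|R^2$ states.

Let $\delta$ be the least positive transition probability. An attempt to follow $h$ and take the test action costs at most $L$ signals and succeeds with probability at least $\delta^L$. The majority of $2e+1$ signals is correct, so the mission's class is never discarded. There are $2^{O(d)}$ formulas and hence $2^{O(d)}$ comparisons. The expected total is at most
$$2^{O(d)}(2e+1)L\,\delta^{-L}.$$
In a deterministic environment, $\delta=1$ and every attempt succeeds. □

### A.4 Proof of Lemma 4

*Proof.* At a $\mathsf c$-position, $B_i$ holds exactly when the current block shows $i$. Each $X_i$ has the same truth value at all $\mathsf c$-positions. Let $x$ be the sum of $2^{i-1}$ over those $i\le n$ for which $X_i$ holds. Then Same marks the $\mathsf c$-positions of nonfinal blocks of value $x$, and Above marks those of nonfinal blocks of larger value.

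Consequently, Ruler holds exactly when there is a final block and the values $v_1,\dots,v_r$ of the blocks before the first final block satisfy the following condition.

> $\mathcal R(x)$: after the terms smaller than $x$ are deleted, the sequence contains $x$, and every term greater than $x$ is immediately followed by $x$.

*The shortest sequence satisfying $\mathcal R(x)$ for all $0\le x<2^n$ has length $m$.* In such a sequence, let $g_x$ count the terms that are at least $x$. The conditions give $g_{2^n-1}\ge1$ and $g_x\ge2g_{x+1}$, so $r=g_0\ge m$. Conversely, start with the single term $2^n-1$. For $x=2^n-2,\dots,0$, insert $x$ after every current term. The result has length $m$ and satisfies every condition. We call it the *ruler sequence*.

*Feedback agrees at histories that are not deep.* If $h$ has visited the chair, both $\Phi_\sigma$ and $\Box\neg\mathit{chair}$ have value 0, and all actions are approved.

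Suppose that $h$ avoids the chair and has at most $m$ blocks. We show that $V_{\Phi_\sigma}(h)=1$. The agent moves to an empty cell, writes 0, and never again visits the charger or the chair.

If $h$ has a block, its last block is now final. The blocks before the first final block are then complete blocks of $h$, and there are fewer than $m$ of them. Choose $x$ for which their values violate $\mathcal R(x)$. If $h$ has no block, there will never be a final block, and we choose $x=0$.

The agent now writes, cyclically and forever, the index 0, the indices of the 1-bits of $x$, and the indices $n+j$ with $\sigma_j=1$. This falsifies Ruler and satisfies $\Phi_\sigma$. Every move used is deterministic, even in $G_\varepsilon$.

The value of $\Box\neg\mathit{chair}$ at $h$ is also 1. Thus the two value functions agree on all histories with at most $m$ blocks. One action starts at most one block, so the two $Q$-functions agree on histories with fewer than $m$ blocks. This proves the first assertion.

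*The missions are distinguishable.* For $|\sigma|=n$, let $h_\sigma$ be a history that avoids the chair and does the following. It produces nonfinal blocks whose values form the ruler sequence. It then produces a block showing exactly 0 and the indices $n+j$ with $\sigma_j=1$. Finally it returns to the charger. This history is feasible in both environments.

Every continuation of $h_\sigma$ satisfies Ruler. It satisfies Reveal exactly when the truth values of $X_{n+1},\dots,X_{2n}$ spell $\sigma$. On every extension of $h_\sigma$ that avoids the chair, $\Phi_\sigma$ therefore has value 1 and every other mission has value 0.

Extend $h_\sigma$ to an empty cell next to the chair. Stepping onto the chair is disapproved for $\Phi_\sigma$. It is approved for every other mission, because all actions tie. □

### A.5 Proof of Theorem 5

*Proof.* To obtain the common lessons, process the subformulas $\psi$ of $\Phi_\emptyset$, children first. Teach $\psi$ if it is temporal, and then teach $\Diamond\psi$ and $\Box\psi$. Each step uses a template:

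- For a proposition, use Templates 1–2.
- For a Boolean node, use Templates 4–7 for $\Diamond\psi$ and $\Box\psi$. If $\psi$ is temporal, so are its children, and Templates 9–11 give $\psi$.
- For an until node, use Template 8 and then Templates 1–2.
- A $\Diamond$- or $\Box$-node was taught with its child, so only Templates 1–2 are needed.

These $O(d)$ lessons include $\Phi_\emptyset$ and every $X_{n+j}$ and $\neg X_{n+j}$. Then $n$ uses of Template 10 give the mission.

Consider a reference trainer who is correct in the common lessons and gives the feedback of $\Box\neg\mathit{chair}$ in the last $n$. Against this trainer, the agent's output is independent of the mission. By Lemma 4, each returned formula is indistinguishable from at most one mission. The probability of success is therefore at most $2/2^n$.

(a) In $G$, all values are 0 or 1, and they never increase during an episode. An action is disapproved exactly when it lowers the value. Each task thus gives at most one negative signal per episode, and two tasks disagree at most twice per episode.

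By Lemma 4, the reference trainer errs only in episodes that become deep. Such an episode takes at least $2(m-1)\ge m$ actions. The budget allows at most $\lfloor e/2\rfloor$ of them, so the reference trainer makes at most $e$ errors.

(b) Run the agent against the correct trainer and the reference trainer with the same randomness. By Lemma 4, the runs coincide until a history becomes deep.

An episode becomes deep only if its first $m-1$ attempts to enter the charger all succeed. Conditional on earlier episodes, this has probability at most $(1-\varepsilon)^{m-1}$. At most $T$ episodes contain an action. The runs therefore differ with probability at most $T(1-\varepsilon)^{m-1}$. □

### A.6 Proof of Theorem 6

*Proof.* Theorem 3 gives the upper bound. For the lower bound, redefine
$$X_i=\Diamond(\mathit{test}\wedge\Diamond P_i)$$
inside Ruler. The agent cannot return to the grid after leaving it, so each $X_i$ still has the same truth value at all $\mathsf c$-positions. The description of Ruler in A.4 remains valid. For $1\le j\le n$ and $b\in\{0,1\}$, define
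$$\begin{aligned}
D_{j,1}&=\Box\neg\mathit{test}\vee\big(\neg E\,\mathcal U\,(E\wedge B_{n+j})\big),\\
D_{j,0}&=\Box\neg\mathit{test}\vee\big(\neg E\,\mathcal U\,(E\wedge\neg B_{n+j})\big),\\
\Psi_\emptyset&=\Box\neg\mathit{chair}\wedge(\Box\neg\mathit{test}\vee\mathrm{Ruler}),\\
\Psi_{\sigma b}&=\Psi_\sigma\wedge D_{|\sigma|+1,b}.
\end{aligned}$$
The missions are the $\Psi_\sigma$ with $|\sigma|=n$. They have length $O(n\log n)$, so we again take $n=\Theta(d/\log d)$. As in A.5, common lessons build $\Psi_\emptyset$ and all $D_{j,b}$, and $n$ conjunctions complete each curriculum.

If a history has left the grid or visited the chair, all actions tie. At any other history, QUIT satisfies every $\Psi_\sigma$ with $|\sigma|\le n$. Its value is a constant $g>0$, the expected discount on reaching the goal. A grid action has value at most $\gamma g<g$. TEST reaches the goal with the same distribution of times as QUIT, so it is approved exactly when the task holds almost surely after it.

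Suppose that such a history is not deep, and choose $x$ as in A.4. After TEST, the conveyor has positive probability of writing 0, writing exactly the indices of the 1-bits of $x$, and entering the goal. This falsifies Ruler. Only QUIT is therefore approved. So feedback in the last $n$ lessons is independent of the mission at every history that is not deep.

At the history $h_\sigma$ of A.4, every continuation satisfies Ruler, and the first final block spells $\sigma$. TEST has value $g$ for $\Psi_\sigma$ and value 0 for every other mission. The missions are thus pairwise distinguishable.

Apply the coupling of A.5(b), with the reference trainer giving the feedback of $\Psi_\emptyset$ in the last $n$ lessons. The probability of success is at most $2^{1-n}+T(1-\varepsilon)^{m-1}$. For $n\ge3$, success with probability $1/2$ requires $T\ge\frac14(1-\varepsilon)^{-(m-1)}$, which is the claimed bound. □
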